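# Binary response quantile processes without monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary response models whose coefficient vector is an unknown smooth function of a scalar unobservable. Linear quantile restrictions are the special case in which the latent index increases in this unobservable. We show that monotonicity can be dropped at no cost in the rate of convergence. The coefficient curve is identified when every type is indifferent at some interior covariate value. No regressor needs large support, and no coefficient needs a constant sign. The curve can be estimated at the one-dimensional nonparametric rate, which is minimax optimal even when monotonicity is known to hold. We also derive a uniform linearisation, a Gaussian limit of white noise type, and asymptotically normal estimators of choice probabilities. With two unobservables, identification can fail and bounded regressors allow only logarithmic rates.

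## 1 Introduction

A decision between two alternatives is commonly modelled as $Y=I\{Y^*\ge0\}$, where the latent utility $Y^*$ depends on covariates $W$. Manski (1975, 1985) showed that one linear conditional quantile of $Y^*$ identifies a coefficient vector up to scale. Kim and Pollard (1990) found the cube root limit of his estimator, and Horowitz (1992, 1993) obtained optimal rates by smoothing. Kordas (2006) considered several quantiles. Volgushev (2013) treated a continuum of restrictions $q_\tau(w)=w^T\beta_\tau$. He proved that estimators at different levels are asymptotically independent, and estimated the choice probability at a one-dimensional rate through
$$P(Y=1\mid W=w)=\int_0^1I\{w^T\beta_\tau\ge0\}\,d\tau. \tag{1.1}$$

Formula (1.1) describes the model $Y=I\{W^T\beta_U\ge0\}$ with a uniform type $U$. The quantile model thus makes two assumptions: heterogeneity is one-dimensional, and $w^T\beta_\tau$ increases in $\tau$ for every $w$. The second says that people are ranked in the same way in every situation, which rules out simple differences in taste. For example, let
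$$Y=I\{X_1\cos(3\pi U/2)+X_2\sin(3\pi U/2)\ge1\},\qquad |X|<2 .$$
Both slopes change sign across types. The level curves of the choice probability contain circular arcs, whereas linear quantiles make them straight. Maximum score methods do not apply.

The usual alternative is to leave the law of the random coefficients unrestricted [Ichimura and Thompson (1998), Gautier and Kitamura (2013), Gu and Koenker (2022)]. Identification then rests on regressors with full support and coefficients confined to a hemisphere. Gaillac and Gautier (2021) trade support conditions for restrictions of analytic type. If one regressor has coefficient one and large support, the problem reduces to linear regression with random coefficients. There, bounded regressors identify a compactly supported law [Beran and Millar (1994)], but rates over Sobolev classes are logarithmic [Hohmann and Holzmann (2016), Gaillac and Gautier (2022)]. Without such a regressor even this reduction is unavailable.

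It is therefore natural to ask which of the two assumptions gives the quantile model its good properties. We show that the first is enough. For smooth curves that do not intersect themselves or their negatives, we obtain identification from local variation of the covariates, the exact minimax rate in the supremum norm, and counterparts of the linearisations of Volgushev (2013). All results use Manski's normalisation $|\beta_\tau|=1$, a case left open in Remark 2.1 of that paper. To our knowledge, both the identification result and the rates are new.

The difficulty is that several types can be indifferent at one covariate value, and only their total effect is observed. We separate them with a moment identity for the Radon transform. This identity underlies the local uniqueness theorem of Strichartz (1982), and related identities appear in the converse of Abel's theorem [Griffiths (1976)]. Our Lemma 5.1 is an elementary form of the analytic regularity used by Boman and Quinto (1987). We then show that the linearised score equations form a Fredholm system of the second kind, so that a standard compactness argument turns uniqueness into stability. The preliminary estimator borrows the multiresolution criterion of Nemirovski (1985). The second step is in the spirit of Horowitz and Mammen (2004).

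Section 2 treats the coefficients and Section 3 the choice probabilities. Section 4 gives lower bounds. Proofs are collected in the appendix.

## 2 Estimating the coefficients

Let $W=(1,X^T)^T$ with $X\in\mathbb R^d$ and $d\ge2$. We identify $w=(1,x^T)^T$ with $x$ when speaking of open sets, boxes and Lebesgue measure. Put $H(a):=\{w:w^Ta=0\}$, let $S^d$ be the unit sphere of $\mathbb R^{d+1}$, and fix $T=[t_L,t_U]\subset[0,1]$ with $t_L<t_U$. A dot denotes a derivative in $\tau$, and $\|\cdot\|$ is the supremum norm over $T$.

**(M)** The data are $n$ i.i.d. copies of $(Y,W)$. There are a curve $\beta:T\to S^d$ and a uniform variable $U$ on $(0,1)$, independent of $W$, such that $Y=I\{W^T\beta_U\ge0\}$ when $U\in T$. If $U>t_U$, then $Y=1$ whenever $\max_{\tau\in T}W^T\beta_\tau>0$. If $U<t_L$, then $Y=0$ whenever $\min_{\tau\in T}W^T\beta_\tau<0$.

**(D)** On a bounded open set $\mathcal W_0$, the covariates have a positive, bounded, Lipschitz density $f$. Their distribution elsewhere is arbitrary.

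For $T=[0,1]$, assumption (M) is the model behind (1.1), with no ordering of types. Taking a smaller $T$ allows unmodelled tails, such as those produced by an unbounded error.

Fix $s>1$, $L\ge1$, a compact set $\mathcal W_1\subset\mathcal W_0$ and a unit vector $e$. Let $\mathcal C$ be the class of curves $c:T\to S^d$ with the following properties.

**(C1)** The derivatives of $c$ up to order $k_s=\lceil s\rceil-1$ are bounded by $L$. The last of them is Hölder continuous of order $s-k_s$ with constant $L$.

**(C2)** $|c_\tau-c_u|\ge|\tau-u|/L$ and $|c_\tau+c_u|\ge1/L$ for all $\tau,u\in T$.

**(C3)** $H(c_\tau)$ meets $\mathcal W_1$ for every $\tau\in T$.

**(C4)** $e^T(c_{t_L}+c_{t_U})\ge1/L$.

**Remark 2.1.** Condition (C2) says that different types have neither identical nor exactly opposite preferences. Some form of (C3) is necessary, since a hyperplane that misses the support of $W$ can be moved without affecting the data. Condition (C4) is a single sign restriction on the two extreme types.

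If $Y^*$ has linear conditional quantiles on $T$, then writing $Y^*=q_U(W)$ gives (M). In that case, given (C3), conditions (C2) and (C4) follow from a bounded conditional density of $Y^*$ and a normalised coefficient of known sign that stays away from zero. ∎

For $c\in\mathcal C$ define
$$p_c(w):=1-t_U+\int_TI\{w^Tc_u\ge0\}\,du, \tag{2.1}$$
$$O_c^+:=\{w\in\mathcal W_0:\max_uw^Tc_u>0\},\qquad O_c^-:=\{w\in\mathcal W_0:\min_uw^Tc_u<0\},$$
and $O_c:=O_c^+\cap O_c^-$. With $p(w):=P(Y=1\mid W=w)$, assumption (M) gives
$$p\ge p_\beta\ \text{ on }O_\beta^+,\qquad p\le p_\beta\ \text{ on }O_\beta^-. \tag{2.2}$$
Neither relation changes if the curve is reversed, that is, if $\tau$ is replaced by $t_L+t_U-\tau$. This is the only ambiguity.

**Theorem 2.2.** *Assume (D). If two curves in $\mathcal C$ satisfy (2.2) almost everywhere for the same $p$, then they coincide up to reversal.*

To estimate $\beta$, let $\mathcal A$ consist of the intersections of $\mathcal W_0$ with at most $2d+1$ closed half-spaces. For $A\in\mathcal A$ put $N_A:=\#\{i:W_i\in A\}$ and
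$$Z_n(A,c):=\frac1{\sqrt{N_A\vee1}}\sum_{W_i\in A}(Y_i-p_c(W_i)),$$
$$S_n(c):=\max\Big\{\sup_{A\subset O_c^-}Z_n(A,c),\ \sup_{A\subset O_c^+}(-Z_n(A,c))\Big\}.$$
Let $\tilde\beta\in\mathcal C$ be any curve with $S_n(\tilde\beta)\le\inf_{\mathcal C}S_n+1$. In all statements, $\tilde\beta$ is given the orientation in which it is closer to $\beta$. Probabilities are outer probabilities where necessary.

**Theorem 2.3.** *Under (D) there is a constant $C$ such that, for all $n\ge2$ and every model (M) with $\beta\in\mathcal C$,*
$$P\Big(\|\tilde\beta-\beta\|>C(\log n/n)^{s/(2s+1)}\Big)\le2/n .$$

A smoothed score step yields a limit distribution. It uses the following ingredients.

**(K1)** $K$ is even, continuously differentiable and supported in $[-1,1]$. It satisfies $\int K=1$ and $\int u^jK(u)\,du=0$ for integers $1\le j<s$.

**(K2)** $\chi\ge0$ is smooth, compactly supported in $\mathcal W_0$ and positive on $\mathcal W_1$. The function $g$ is smooth and even, vanishes on $[-\kappa,\kappa]$ and is positive elsewhere. Here $\kappa>0$ is so small that $\chi(w)g(w^T\dot c_\tau)$ does not vanish identically on $H(c_\tau)$, for any $c\in\mathcal C$ and $\tau\in T$.

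**(B)** The bandwidth $h=h_n$ satisfies $h=O(n^{-1/(2s+1)})$ and $h\ge n^{-\nu}$ for some $\nu<1/3$.

A suitable $\kappa$ exists by (C3) and compactness, because $\dot c_\tau\perp c_\tau$ and $|\dot c_\tau|\ge1/L$. Write $K_h=h^{-1}K(\cdot/h)$ and $T_h=[t_L+2h,t_U-2h]$. Define
$$\psi^c_\tau(w):=\chi(w)\,g(w^T\dot c_\tau)\,K_h\Big(\frac{w^Tc_\tau}{w^T\dot c_\tau}\Big)\,w,\qquad \hat Q(\tau):=\tilde\beta_\tau\tilde\beta_\tau^T+\frac1n\sum_{i=1}^n\frac{\psi^{\tilde\beta}_\tau(W_i)W_i^T}{|W_i^T\dot{\tilde\beta}_\tau|},$$
where terms with $g=0$ are zero. For $\tau\in T_h$ set
$$\hat\beta_\tau:=(K_h*\tilde\beta)_\tau+\hat Q(\tau)^{-1}\frac1n\sum_{i=1}^n\psi^{\tilde\beta}_\tau(W_i)\big(Y_i-p_{\tilde\beta}(W_i)\big). \tag{2.3}$$
Put $\hat\beta_\tau=\tilde\beta_\tau$ if $\tau\notin T_h$ or $\hat Q(\tau)$ is singular. This construction commutes with reversal.

Let $\check a$ denote the last $d$ coordinates of $a$. Let $\sigma_a$ be surface measure on $H(a)$ divided by $|\check a|$, and define
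$$Q_c(\tau):=c_\tau c_\tau^T+\int\chi\,g(w^T\dot c_\tau)\,ww^Tf\,d\sigma_{c_\tau},$$
$$\Sigma_\tau:=\int K^2(u)\,du\int\chi^2g(w^T\dot\beta_\tau)^2\,|w^T\dot\beta_\tau|\,p_\beta(1-p_\beta)\,ww^Tf\,d\sigma_{\beta_\tau}.$$

**Theorem 2.4.** *Assume (M), (D), (K1), (K2), (B) and $\beta\in\mathcal C$. Then, for some $\gamma>0$ and uniformly in $\tau\in T_h$,*
$$\hat\beta_\tau-(K_h*\beta)_\tau=Q_\beta(\tau)^{-1}\frac1n\sum_{i=1}^n\psi^\beta_\tau(W_i)(Y_i-p(W_i))+O_P\big(n^{-\gamma}(nh)^{-1/2}\big), \tag{2.4}$$
*and $(K_h*\beta)_\tau-\beta_\tau=O(h^s)$. For distinct interior points $\tau_1,\dots,\tau_m$ of $T$, the vectors $\sqrt{nh}\,(\hat\beta_{\tau_j}-(K_h*\beta)_{\tau_j})$ converge jointly to independent $\mathcal N(0,V_{\tau_j})$ variables, where $V_\tau:=Q_\beta(\tau)^{-1}\Sigma_\tau Q_\beta(\tau)^{-1}$.*

**Remark 2.5.** Under monotonicity, Volgushev (2013) explains asymptotic independence by the fact that different levels use disjoint observations. Here the hyperplanes of different types can intersect, so the error at one type enters the score equation of another. Independence survives for two reasons. The shared observations form a fraction $O(h^2)$ of the sample. Moreover, errors at other types enter only through an average, which converges faster than the errors themselves (Lemma 5.5). ∎

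## 3 Estimating conditional probabilities

We use the estimator of Kordas (2006) and Volgushev (2013), with the new coefficients:
$$\hat p_w:=1-t_U+\int_TI\{w^T\hat\beta_\tau\ge0\}\,d\tau .$$
Its target $p_\beta(w)$ equals $p(w)$ on $O_\beta$. If $T=[0,1]$, then $p_\beta(w)$ is the choice probability at every $w$, including counterfactual values outside the support.

Call $w$ *regular* if the zeros $\tau_1,\dots,\tau_m$ of $\tau\mapsto w^T\beta_\tau$ are simple and interior to $T$. Almost every $w$ is regular by Sard's theorem.

**Theorem 3.1.** *Under the assumptions of Theorem 2.4, for every regular $w$,*
$$\hat p_w-p_\beta(w)=\sum_{j=1}^m\frac{w^T(\hat\beta_{\tau_j}-\beta_{\tau_j})}{|w^T\dot\beta_{\tau_j}|}+o_P((nh)^{-1/2}).$$
*The error is $O_P(n^{-s/(2s+1)})$ if $h\asymp n^{-1/(2s+1)}$. If $nh^{2s+1}\to0$, then*
$$\sqrt{nh}\,(\hat p_w-p_\beta(w))\xrightarrow{\mathcal D}\mathcal N\Big(0,\ \sum_{j=1}^m\frac{w^TV_{\tau_j}w}{(w^T\dot\beta_{\tau_j})^2}\Big).$$

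The sum over zeros is the derivative of the rearrangement map found by Chernozhukov, Fernández-Val and Galichon (2010). Since our normalised process is not tight, we justify it by local equicontinuity, as Volgushev (2013) does for a single zero.

## 4 Lower bounds and comments on the assumptions

The rate in Theorem 2.3 cannot be improved by assuming monotonicity.

**Theorem 4.1.** *Let $X$ have bounded support and a bounded density. Let $\theta:[0,1]\to\mathbb R^{d+1}\setminus\{0\}$ be smooth, with $w^T\dot\theta_\tau>0$ for all $\tau$ and all $w$ in the support. Suppose that $\mathcal C$ contains every curve $T\to S^d$ in a $C^s$-neighbourhood of $\theta/|\theta|$. Then there is $\delta_0>0$ such that, for large $n$, every estimator has error at least $\delta_0(\log n/n)^{s/(2s+1)}$ with probability at least $\delta_0$ under some linear quantile model with $\beta\in\mathcal C$. The error is measured by $\|\cdot\|$, up to reversal.*

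The dimension of the unobservable, by contrast, is essential. The next result adapts two known phenomena from tomography: non-uniqueness in the interior problem, and severe ill-posedness with limited angles [Natterer (1986, Chapter VI)].

**Theorem 4.2.** *Let $Y=I\{X_1+B_1+B_2X_2\ge0\}$ with $B=\Phi(U)$, where $U$ is uniform on $[-1,1]^2$ and independent of $X$. Let $\Phi$ range over the diffeomorphisms of the square in any $C^s$-neighbourhood of the identity.*

*(i) There is a bounded connected open set $\mathcal W_0$, met by the hyperplane of every type, such that the law of $B$ is not identified when $X$ is uniform on $\mathcal W_0$.*

*(ii) If $X_2$ is bounded, the minimax risk for the law of $B$ in the 1-Wasserstein distance is at least of order $(\log n)^{-2s-2}$.*

Our results have limitations. All covariates except the intercept must be continuous. The estimator $\tilde\beta$ uses the class $\mathcal C$ and solves a non-convex problem, whose computation we do not address. Without (C4), the proof of Theorem 2.2 leaves at most two curves up to reversal, and we do not know whether the second can occur.

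## 5 Appendix: Proofs

### 5.1 Proofs for Section 2

Constants $C$ do not depend on $n$, $h$ or the curves in $\mathcal C$. Put $\alpha=\min(s-1,1)$, $\bar w=\sup_{\mathcal W_0}|w|$ and $e_0=(1,0,\dots,0)^T$. We write $P$ and $P_n$ for population and sample means. The class $\mathcal C$ is compact in $C^1$, and interpolation between Hölder norms gives
$$\|\dot b-\dot c\|\le C\|b-c\|^{1-1/s},\qquad b,c\in\mathcal C. \tag{5.1}$$

For linearly independent $a,a'$, let $\sigma_{a,a'}$ be surface measure on $H(a)\cap H(a')$ divided by the area spanned by $\check a,\check a'$. Measures on empty sets are zero. We use three facts, for Lipschitz $F$ supported in a fixed compact subset of $\mathcal W_0$.

**(F1)** The integrals $\int F\,d\sigma_a$ and $\int F\,d\sigma_{a,a'}$ are Lipschitz in $a$ and $(a,a')$ on compact sets of nonzero vectors and of independent pairs. The constants are proportional to the Lipschitz norm of $F$. Indeed, locally either the integral vanishes or the defining equations can be solved smoothly for one or two coordinates.

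**(F2)** The gradient of $a\mapsto\int F\,I\{w^Ta\ge0\}\,dw$ is $\int Fw\,d\sigma_a$. By Fubini's theorem, $dw=\int\sigma_{a-re_0}\,dr$ if $\check a\ne0$, and $\sigma_a=\int\sigma_{a,a'-re_0}\,dr$ if $\check a,\check a'$ are independent.

**(F3)** For unit $a$, the slab $\{w\in\mathcal W_0:|w^Ta|\le r\}$ has probability at most $Cr$. For two fixed independent vectors, the intersection of the slabs has probability $O(r^2)$.

The first lemma isolates one of several types that are indifferent at the same covariate value.

**Lemma 5.1.** *Let $\Lambda(\phi)=\int\phi\,d\mu_0+\int\nabla\phi\cdot d\mu_1$, where $\mu_0$ and $\mu_1$ are finite signed scalar and vector measures on a compact set $S\subset\{(t,y)\in\mathbb R\times\mathbb R^{d-1}\}$. Let $I$ be a bounded open interval. Suppose that*
$$\Lambda(\varphi(t+z^Ty))=0\quad\text{for all }\varphi\in C_c^\infty(I)\text{ and all }z\text{ near }0. \tag{5.2}$$
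*Suppose also that $S\cap\{t\in I\}=S_0\cup S_1$, with $|y|\le r$ on $S_0$ and $|y|\ge2r$ on $S_1$ for some $r>0$. Let $\Lambda_0$ be obtained by restricting the measures to $S_0$. Then, for every polynomial $q$, the distribution $\varphi\mapsto\Lambda_0(q(y)\varphi(t))$ is a real analytic function on $I$.*

**Proof.** Differentiating (5.2) at $z=0$ gives $\Lambda(y^k\varphi^{(|k|)}(t))=0$ for every multi-index $k$. Hence, for any polynomial $q$, the distribution $\varphi\mapsto\Lambda(q\varphi)$ is a polynomial on $I$ of degree at most $\deg q$.

Let $\bar r\ge2r$ bound $|y|$ on $S$, and put
$$q_N(y):=P\big(\mathrm{Bin}(N,|y|^2/\bar r^2)\le2Nr^2/\bar r^2\big).$$
This is a polynomial of degree at most $2N$. The derivative of a binomial distribution function in its success probability is $-N$ times a point probability for $N-1$ trials. Hoeffding's inequality therefore gives, for some $\delta>0$,
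$$|q_N-I_{S_0}|+|\nabla q_N|\le Ce^{-\delta N}\quad\text{on }S_0\cup S_1.$$

Call the distribution in the statement $\mu$. Applying the first paragraph to $qq_N$ gives polynomials $\pi_N$ of degree at most $2N+\deg q$ with
$$\Big|\mu(\varphi)-\int\pi_N\varphi\Big|\le Ce^{-\delta N}\|\varphi\|_{C^1}\le Ce^{-\delta N}\|\varphi''\|_{L^1}.$$
By the Hahn–Banach theorem, $\mu-\pi_N$ is the second derivative of a function bounded by $Ce^{-\delta N}$. So a second primitive of $\mu$ is uniformly within $Ce^{-\delta N}$ of a polynomial of degree at most $2N+\deg q+2$. By Bernstein's theorem, a function that polynomials approximate at a geometric rate is real analytic [DeVore and Lorentz (1993, Chapter 7)]. □

**A local chart.** Let $b,c\in\mathcal C$, possibly equal, and let $a_0$ lie on one of them. Choose $w_0\in H(a_0)\cap\mathcal W_0$ such that all zeros of $w_0^Tb_u$ and $w_0^Tc_u$ are simple, and such that an endpoint is a zero only if the curve equals $\pm a_0$ there.

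Almost every point of this nonempty relatively open set qualifies. At a parameter with $c_u=\pm a_0$, use $0\ne\dot c_u\perp a_0$. For the other parameters, apply Sard's theorem to the projection onto $H(a_0)$ of the $(d-1)$-dimensional $C^1$ manifold $\{(u,w):w\in H(a_0),\ w^Tc_u=0,\ c_u\ne\pm a_0\}$. In particular, the zeros are finite in number.

Choose $w_1\in\mathbb R^{d+1}$ with $w_1^Ta_0>0$ that is not orthogonal to the curves at any of these zeros. Complete $w_0$ to a basis $w_0,w_2,\dots,w_d$ of $a_0^\perp$, and define
$$\pi(a)=(t,y):=\frac{(w_0^Ta;\ w_2^Ta,\dots,w_d^Ta)}{w_1^Ta},\qquad w(r,z):=w_0-rw_1+\sum_{j\ge2}z_jw_j .$$
Then $w(r,z)^Ta=(w_1^Ta)(t+z^Ty-r)$.

Let $J_c$ be a union of small closed intervals in $T$ around the zeros of $w_0^Tc_u$. The map $\pi$ sends each corresponding arc to a $C^1$ graph over $t$, which is one-sided if the zero is an endpoint. By (C2), at most one arc of $c$ passes through $\pm a_0$. Write its graph as $y_c(t)$ and its weight as $m_c(t)=|du/dt|$. The weight is continuous and positive on the graph, and we put $m_c=0$ where there is no such graph. The other arcs have $y\ne0$ at $t=0$. Define $J_b,y_b,m_b$ in the same way.

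For a small interval $I$ around zero, the images of the arcs thus split as in Lemma 5.1, with $S_0$ formed by the arcs through $\pm a_0$.

**Proof of Theorem 2.2.** Call the curves $b$ and $c$. By (2.2), almost everywhere,
$$p_b\le p_c\ \text{ on }O_b^+\cap O_c^-,\qquad p_c\le p_b\ \text{ on }O_c^+\cap O_b^-. \tag{5.3}$$
We use only (5.3). On $\mathcal W_0\setminus O_b^+$, the function $p_b$ almost everywhere takes its smallest possible value $1-t_U$. On $\mathcal W_0\setminus O_c^-$, the function $p_c$ takes its largest possible value $1-t_L$. Hence $p_b\le p_c$ almost everywhere on $\mathcal W_0$, and by symmetry equality holds.

Take the chart at $a_0=b_{\tau_0}$. Both functions are continuous near $w_0$ and homogeneous of degree zero, so they agree on a neighbourhood of $w_0$ in $\mathbb R^{d+1}$. Put
$$\Lambda^c(\phi):=\int_{J_c}\operatorname{sgn}(w_1^Tc_u)\,\phi(\pi(c_u))\,du .$$
For small $I$ and $z$, types outside $J_c$ do not change their choice along $w(r,z)$, $r\in I$. Fubini's theorem gives
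$$\Lambda^c(\varphi(t+z^Ty))=\int\varphi'(r)\,p_c(w(r,z))\,dr .$$
So $\Lambda^b-\Lambda^c$ satisfies (5.2). Let $\varsigma=-1$ if $c$ passes through $-a_0$, and $\varsigma=1$ otherwise. By Lemma 5.1, the functions
$$m_b-\varsigma m_c\qquad\text{and}\qquad m_by_b-\varsigma m_cy_c \tag{5.4}$$
agree almost everywhere with analytic functions near $t=0$.

If $\tau_0$ is an endpoint, $m_b$ jumps at zero. Then $m_c$ must jump too, so $\varsigma a_0$ is an endpoint of $c$. If $\varsigma=-1$ at both endpoints of $b$, then $c_{t_L}+c_{t_U}=-(b_{t_L}+b_{t_U})$, contrary to (C4). After reversing the curves as needed, we therefore have $b_{t_L}=c_{t_L}$.

Now let $\tau_0$ be maximal such that $b=c$ on $[t_L,\tau_0]$, and suppose $\tau_0<t_U$. In the chart at $b_{\tau_0}$ we have $\varsigma=1$, and both functions in (5.4) vanish on one side of zero. For $\tau_0>t_L$ this holds because the curves agree before $\tau_0$. For $\tau_0=t_L$ it holds because the jumps can cancel only if the two graphs lie on the same side.

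By analyticity both functions vanish identically. Equality of the weights gives the same parametrisation $u(t)$, and then $y_b=y_c$. Thus $b=c$ slightly beyond $\tau_0$, a contradiction. □

The same argument shows that the linearised problem is injective.

**Lemma 5.2.** *Let $c\in\mathcal C$, and let $D:T\to\mathbb R^{d+1}$ be continuous with $c_u^TD_u=0$. If the signed measure $\int_Tw^TD_u\,\sigma_{c_u}(dw)\,du$ vanishes on $O_c$, then $D=0$.*

**Proof.** For interior $u$, $\sigma_{c_u}$-almost every $w\in\mathcal W_0$ has $w^T\dot c_u\ne0$ and so lies in $O_c$. The measure therefore vanishes on $\mathcal W_0$.

Suppose $D\ne0$, let $\tau_0$ be the smallest point of its support, and take the chart at $c_{\tau_0}$. Near $w_0$, a change of variables shows that the measure has density
$$\omega(w)=\sum_{u:\,w^Tc_u=0}\frac{w^TD_u}{|w^T\dot c_u|}.$$
This function is homogeneous of degree zero and continuous off $c_{\tau_0}^\perp$. Hence $\omega(w(r,z))=0$ for small $z$ and small $r\ne0$.

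Let $E_u=(E_u^t,E_u^y)$ be the derivative of $\pi$ at $c_u$ in the direction $D_u$, and put
$$\Lambda(\phi):=\int_{J_c}\operatorname{sgn}(w_1^Tc_u)\,\nabla\phi(\pi(c_u))^TE_u\,du .$$
If $t+z^Ty$ has value $r$ at $c_u$, its derivative there in a direction $v$ is $w(r,z)^Tv/w_1^Tc_u$. Use this with $v=D_u$ and $v=\dot c_u$, and change variables from $u$ to $r$. This gives
$$\Lambda(\varphi(t+z^Ty))=\int\varphi'(r)\,\omega(w(r,z))\,dr=0 .$$

By Lemma 5.1 with $q=1$, the distributional derivative of $m_cE^t$ in $t$ is analytic. Since $m_cE^t$ vanishes on one side of zero, it vanishes near zero. Taking for $q$ the coordinates of $y$ now shows that $m_cE^y$ is analytic, so it vanishes too. The derivative of $\pi$ is injective on $c_u^\perp$. Thus $D=0$ near $\tau_0$, a contradiction. □

We next linearise the score. Fix $\rho>0$ such that $\bar w|\dot c_u-\dot c_\tau|\le\kappa/4$ for all $c\in\mathcal C$ and $|u-\tau|\le2\rho$. Define $R_c(\tau,\tau)=0$ and, for $u\ne\tau$,
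$$R_c(\tau,u):=\int\chi\,g(w^T\dot c_\tau)\,|w^T\dot c_\tau|\,ww^Tf\,d\sigma_{c_u,c_\tau}.$$
Write $(R_cD)_\tau=\int_TR_c(\tau,u)D_u\,du$.

If $w\in H(c_\tau)\cap\mathcal W_0$ and $|w^T\dot c_\tau|\ge\kappa$, then $w^Tc_u\ne0$ for $0<|u-\tau|\le2\rho$. So $R_c$ vanishes near the diagonal. By (F1) and (C2), $R_c$ and $Q_c$ are bounded and $\alpha$-Hölder, uniformly in $c$. A nonempty relatively open subset of $H(c_\tau)$ spans $c_\tau^\perp$. Hence (K2) and compactness make $Q_c(\tau)$ uniformly positive definite.

**Lemma 5.3.** *There is $h_0>0$ such that the following holds. Let $b,c\in\mathcal C$ and $\Delta=b-c$. Let $4\bar w\|\Delta\|/\kappa\le h\le h_0$ and $\tau\in T_h$.*

*(i) Each coordinate of $h\psi_\tau^c$ is a signed mixture, with total mass at most $C$, of indicators of sets $A\in\mathcal A$ satisfying $A\subset O_b\cap O_c$ and $P(A)\le Ch$.*

*(ii) We have*
$$\big|P[\psi_\tau^c(p_b-p_c)]-Q_c(\tau)(K_h*\Delta)_\tau-(R_c\Delta)_\tau\big|\le C(h^\alpha+\|\Delta\|/h)\|\Delta\|.$$

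**Proof.** Write $v=\dot c_\tau$. Let $a=c_u+\lambda\Delta_u$ with $\lambda\in[0,1]$. For $w\in\mathcal W_0$ with $|w^Tv|\ge\kappa$, and for $|u-\tau|\le\rho$,
$$\Big|\frac{w^T(a-c_\tau)}{w^Tv}-(u-\tau)\Big|\le\min\Big(\frac{|u-\tau|}4,\ C|u-\tau|^{1+\alpha}\Big)+\frac{\bar w\|\Delta\|}\kappa. \tag{5.5}$$

(i) A smooth compactly supported function of $x$ satisfies
$$F(x)=\int\partial_1\cdots\partial_dF(z)\,I\{x\ge z\}\,dz. \tag{5.6}$$
Apply this to the coordinates of $\chi(w)w$. Also use
$$g(t)=\int_\kappa^\infty g'(r)I\{|t|\ge r\}\,dr,\qquad K(t)=-\int_0^1K'(r)I\{|t|\le r\}\,dr,$$
noting that $|w^Tv|\le\bar wL$. After splitting by the sign of $w^Tv$, we obtain a mixture of sets cut out by $d+3\le2d+1$ half-spaces.

On each set, $|w^Tv|\ge\kappa$ and $|w^Tc_\tau|\le h|w^Tv|$, so (F3) bounds its probability. By (5.5), $w^Ta$ has opposite signs at $u=\tau\pm2h$, both for $\lambda=0$ and for $\lambda=1$. The set therefore lies in $O_b\cap O_c$.

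(ii) Put $F=\chi\,g(w^Tv)ww^Tf$. By (F2),
$$P[\psi_\tau^c(p_b-p_c)]=\int_0^1\!\!\int_TM(c_u+\lambda\Delta_u)\Delta_u\,du\,d\lambda,\qquad M(a):=\int F\,K_h\Big(\frac{w^Tc_\tau}{w^Tv}\Big)d\sigma_a .$$

First let $|u-\tau|\le\rho$. On $H(a)$ we have $w^Tc_\tau=-w^T(a-c_\tau)$. By (5.5), $M(a)=0$ unless $|u-\tau|\le2h$. In that case (5.5) and (F1) give
$$M(a)=K_h(u-\tau)\int F\,d\sigma_{c_\tau}+O\big(h^{-1}(h^\alpha+\|\Delta\|/h)\big).$$
Since $|b_u|=|c_u|=1$, we have $c_u^T\Delta_u=-|\Delta_u|^2/2$. Thus $c_\tau c_\tau^T(K_h*\Delta)_\tau=O(h\|\Delta\|)$. This range of $u$ therefore contributes $Q_c(\tau)(K_h*\Delta)_\tau$, up to the stated error.

Now let $|u-\tau|>\rho$. By (C2), the pair $(a,c_\tau)$ stays in a compact set of independent pairs. By (F2) and (F1),
$$M(a)=\int\!\!\int F\,K\Big(\frac r{w^Tv}\Big)\,d\sigma_{a,\,c_\tau-hre_0}\,dr=R_c(\tau,u)+O(h).$$
If $\check a,\check c_\tau$ are dependent, both sides of the first equality vanish for small $h_0$. Integrating over $u$ and $\lambda$ proves (ii). □

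Enumerate the closed boxes with rational corners in $\mathcal W_0$ as $A_1,A_2,\dots$. Let $\varphi_j$ be a fixed smooth nonnegative bump, rescaled to be supported in $A_j$. Put
$$\ell_{c,j}(D):=\int_T\!\int\varphi_jf\,w^TD_u\,d\sigma_{c_u}\,du .$$
Let $\mathcal J_m(c)$ be the set of $j\le m$ such that $\min_uw^Tc_u\le-1/m$ and $\max_uw^Tc_u\ge1/m$ for all $w\in A_j$.

**Lemma 5.4.** *There is an integer $m$ such that, for all $c\in\mathcal C$ and all continuous $D$,*
$$\|D\|\le m\Big(\|Q_cD+R_cD\|+\sum_{j\in\mathcal J_m(c)}|\ell_{c,j}(D)|\Big).$$

**Proof.** Otherwise there are $c^m$ and $D^m$ with $\|D^m\|=1$ for which the bracket is below $1/m$. Pass to a subsequence along which $c^m\to c\in\mathcal C$ in $C^1$. The functions $R_{c^m}D^m$ are bounded and equicontinuous, and
$$D^m=-Q_{c^m}^{-1}R_{c^m}D^m+o(1).$$
So a further subsequence converges uniformly to some $D$ with $\|D\|=1$.

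For every curve in $\mathcal C$ we have $c_\tau^TQ_c(\tau)=c_\tau^T$ and $c_\tau^TR_c(\tau,u)=0$. It follows that $c_\tau^TD_\tau=0$. If $A_j\subset O_c$, then $j\in\mathcal J_m(c^m)$ for large $m$, so $\ell_{c,j}(D)=0$. Since $f>0$, mollification shows that the measure in Lemma 5.2 vanishes on $O_c$. Thus $D=0$, a contradiction. □

Call $b,c\in\mathcal C$ *$\eta$-compatible* if
$$P[I_A(p_b-p_c)]\le\eta\sqrt{P(A)}+\eta^2\quad\text{for all }A\in\mathcal A\text{ with }A\subset O_b^+\cap O_c^-,$$
and the same holds with $b$ and $c$ exchanged.

**Lemma 5.5.** *Let $b,c$ be $\eta$-compatible with $\eta$ sufficiently small, and put $\varepsilon=\eta^{2s/(2s+1)}$. After reversing $c$ if necessary, $\Delta=b-c$ satisfies*
$$\|\Delta\|\le C\varepsilon,\qquad\|R_c\Delta\|\le C\varepsilon^{1+\alpha/(4s)}.$$

**Proof.** Consider a convergent sequence of compatible pairs with $\eta\to0$, and call its limit $(b,c)$. A closed box in $O_b^+\cap O_c^-$ eventually lies in the corresponding sets along the sequence. Passing to the limit on such boxes, using (F3), gives (5.3). By the proof of Theorem 2.2, the two limits coincide up to reversal. Compactness of $\mathcal C$ now shows that $\|\Delta\|\to0$ uniformly as $\eta\to0$.

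Let $h$ be as in Lemma 5.3. Define $D=K_h*\Delta$ on $T_h$, and extend it continuously by constants to $T$. For bounded $\alpha$-Hölder $F$, Fubini's theorem gives
$$\Big|\int_TF_u(\Delta_u-D_u)\,du\Big|\le Ch^\alpha\|\Delta\|. \tag{5.7}$$
By Lemma 5.3(i) and compatibility,
$$|P[\psi_\tau^c(p_b-p_c)]|\le C(\eta h^{-1/2}+\eta^2h^{-1}).$$
Lemma 5.3(ii) and (5.7) turn this into a bound for $Q_cD+R_cD$ on $T_h$. Hölder continuity of $Q_c$ and $R_c$ extends the bound to $T$, at an extra cost of $Ch^\alpha\|\Delta\|$.

Let $m$ be as in Lemma 5.4 and $j\in\mathcal J_m(c)$. For small $\eta$ we have $A_j\subset O_b\cap O_c$. Multiplying (5.6) by $I_{A_j}$ writes $\varphi_j$ as a mixture of indicators of sub-boxes. Hence $|P[\varphi_j(p_b-p_c)]|\le C\eta$. By (F1), (F2) and (5.7), this mean equals $\ell_{c,j}(D)+O(h^\alpha\|\Delta\|)$. Lemma 5.4 now yields
$$\|D\|\le C\big\{\eta h^{-1/2}+\eta^2h^{-1}+(h^\alpha+\|\Delta\|/h)\|\Delta\|\big\}. \tag{5.8}$$

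We use (5.8) twice, assuming $\Delta\ne0$. First take $h=\vartheta\|\Delta\|^{1/s}$ for a small constant $\vartheta$. This is admissible for small $\eta$ because $s>1$. By (5.1),
$$\|D-\Delta\|\le Ch\|\dot\Delta\|\le\|\Delta\|/2 .$$
The last term in (5.8) is $o(\|\Delta\|)$. Therefore
$$\|\Delta\|\le C\big(\eta\|\Delta\|^{-1/(2s)}+\eta^2\|\Delta\|^{-1/s}\big),$$
which gives $\|\Delta\|\le C\varepsilon$.

Next take $h=\varepsilon^{1/(2s)}$. Since $\eta=\varepsilon^{1+1/(2s)}$, inequality (5.8) gives $\|D\|\le C\varepsilon^{1+\alpha/(4s)}$. By (5.7), the same bound holds for $\|R_c\Delta\|$. □

**Proof of Theorem 2.3.** Put $\eta_n=(\log n/n)^{1/2}$. By Sauer's lemma, $\mathcal A$ picks out polynomially many subsets of the sample. Apply Hoeffding's inequality conditionally on the covariates and use (2.2). With probability at least $1-1/n$ this gives $S_n(\beta)\le C\sqrt{\log n}$, and hence $S_n(\tilde\beta)\le C\sqrt{\log n}$.

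For any VC class, the relative deviation inequality [Boucheron, Bousquet and Lugosi (2005, Theorem 5.1)] gives, with probability at least $1-1/n$,
$$|(P_n-P)(A)|\le C\big(\eta_n\sqrt{P(A)}+\eta_n^2\big)\quad\text{for all }A\text{ in the class}. \tag{5.9}$$
Apply it to intersections of $\mathcal W_0$ with at most $2d+3$ open or closed half-spaces. By (2.1), the same bound then holds for $(P_n-P)[I_Ap_c]$, simultaneously for $A\in\mathcal A$ and $c\in\mathcal C$.

If $A\subset O_\beta^+\cap O_{\tilde\beta}^-$, then
$$P_n[I_A(p_\beta-p_{\tilde\beta})]\le\big(S_n(\beta)+S_n(\tilde\beta)\big)\sqrt{P_n(A)/n}.$$
The same holds with the curves exchanged. Thus $\beta$ and $\tilde\beta$ are $C\eta_n$-compatible, and Lemma 5.5 applies for large $n$. Enlarging $C$ covers the remaining $n$. □

**Proof of Theorem 2.4.** Put $\Delta=\beta-\tilde\beta$ and $\xi=Y-p(W)$, and let
$$\varepsilon_n=(\log n/n)^{s/(2s+1)},\qquad r_n=(\log n/(nh))^{1/2}.$$
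Call a term *negligible* if it is $O_P(n^{-\gamma}(nh)^{-1/2})$ for some $\gamma>0$, uniformly on $T_h$. By (B), $\varepsilon_n\le Cr_n$, and $r_n/h$ tends to zero polynomially fast. We work on the event of the preceding proof.

Write $\psi_{a,v}$ for $\psi^c_\tau$ with $(c_\tau,\dot c_\tau)$ replaced by $(a,v)$, where $|a|=1$ and $|v|\le L$. These functions are bounded by $C/h$ and supported on sets of probability at most $Ch$. They satisfy
$$|\psi_{a,v}-\psi_{a',v'}|\le Ch^{-1}\big(|a-a'|/h+|v-v'|\big).$$
Bernstein's inequality on a net of polynomial size gives $\sup_{a,v}|P_n[\psi_{a,v}\xi]|=O_P(r_n)$. For deterministic $\zeta_n\in[1/n,1]$, it also gives
$$\sup_{|a-a'|/h+|v-v'|\le\zeta_n}\big|P_n[(\psi_{a,v}-\psi_{a',v'})\xi]\big|=O_P(\zeta_nr_n). \tag{5.10}$$
The same net argument controls the sum in $\hat Q$. Evaluating its mean by (F1) and (F2), and using (5.1), shows that $\hat Q$ and $Q_{\tilde\beta}$ are uniformly within $O_P(n^{-\gamma})$ of $Q_\beta$.

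By Lemma 5.3(i), $p=p_\beta$ wherever $\psi_\tau^{\tilde\beta}\ne0$. The sample mean in (2.3) therefore equals
$$P_n[\psi^\beta_\tau\xi]+P_n[(\psi_\tau^{\tilde\beta}-\psi_\tau^\beta)\xi]+(P_n-P)[\psi_\tau^{\tilde\beta}(p_\beta-p_{\tilde\beta})]+P[\psi_\tau^{\tilde\beta}(p_\beta-p_{\tilde\beta})].$$

The second term is negligible by (5.10) with $\zeta_n=C(\varepsilon_n/h+\varepsilon_n^{1-1/s})$.

For the third term, use Lemma 5.3(i) and (2.1). By (F3), the part of $\mathcal W_0$ on which $I\{w^T\beta_u\ge0\}$ and $I\{w^T\tilde\beta_u\ge0\}$ differ has probability at most $C\varepsilon_n$. Hence (5.9) bounds this term by
$$Ch^{-1}(\eta_n\sqrt{\varepsilon_n}+\eta_n^2)=C\big(r_n\sqrt{\varepsilon_n/h}+r_n^2\big),$$
which is negligible.

By Lemmas 5.3(ii) and 5.5, the fourth term is $Q_{\tilde\beta}(\tau)(K_h*\Delta)_\tau$ plus a negligible remainder. Multiplying by $\hat Q^{-1}$ and adding $K_h*\tilde\beta$ proves (2.4). The bias bound follows from Taylor's theorem and (K1).

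It remains to find the limit. By (F2),
$$h\operatorname{Var}(\psi_\tau^\beta\xi)=\int\!\!\int\chi^2g(w^T\dot\beta_\tau)^2K^2\Big(\frac r{w^T\dot\beta_\tau}\Big)p_\beta(1-p_\beta)\,ww^Tf\,d\sigma_{\beta_\tau-hre_0}\,dr .$$
By (C2) and Fubini's theorem, the set $\{u:w^T\beta_u=0\}$ is null for $\sigma_{\beta_\tau}$-almost every $w$. The function $p_\beta$ is continuous at such points. After translating the hyperplanes, dominated convergence gives the limit $\Sigma_\tau$.

For $\tau\ne\tau'$, the corresponding covariance is $O(h\cdot h^{-2}\cdot h^2)$ by (F3), and so tends to zero. The normalised summands are bounded by $C(nh)^{-1/2}$. The Lindeberg–Feller theorem completes the proof. □

### 5.2 Proofs for Section 3

**Proof of Theorem 3.1.** Put $G(\tau)=w^T(\hat\beta_\tau-\beta_\tau)$ and $\delta_n=r_n\log n$. Theorem 2.3 and the preceding proof give $\|G\|=O_P(r_n)$. Since the zeros are simple, with probability tending to one the signs of $w^T\hat\beta_\tau$ and $w^T\beta_\tau$ agree outside the intervals $|\tau-\tau_j|\le\delta_n$.

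On these intervals, $G(\tau)-G(\tau_j)=o_P((nh)^{-1/2})$ uniformly. For the stochastic part, use (2.4), Hölder continuity of $Q_\beta$, and (5.10) with $\zeta_n=C(\delta_n/h+\delta_n^\alpha)$. For the bias, note that its derivative $K_h*\dot\beta-\dot\beta$ is $O(h^\alpha)$. Also $\delta_n^{1+\alpha}=o((nh)^{-1/2})$. Hence, uniformly on the $j$th interval,
$$w^T\hat\beta_\tau=w^T\dot\beta_{\tau_j}(\tau-\tau_j)+G(\tau_j)+o_P((nh)^{-1/2}).$$
This interval therefore contributes $G(\tau_j)/|w^T\dot\beta_{\tau_j}|+o_P((nh)^{-1/2})$ to $\hat p_w-p_\beta(w)$. Sum over $j$ and apply Theorem 2.4. □

### 5.3 Proofs for Section 4

**Proof of Theorem 4.1.** Let $h=(\log n/n)^{1/(2s+1)}$. Choose $N\asymp1/h$ disjoint intervals $[\tau_j-h,\tau_j+h]$ in the middle third of $T$. Take a smooth $\varphi$ supported in $[-1,1]$ with $\varphi(0)=1$. Put $\theta^0=\theta$ and
$$\theta^j_\tau:=\theta_\tau+\delta h^s\varphi((\tau-\tau_j)/h)\,e_0,\qquad j=1,\dots,N.$$

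For small $\delta$, each $Y^*=W^T\theta_U^j$ has linear conditional quantiles, and the normalised curves belong to $\mathcal C$. By (C3), these curves stay away from $\pm e_0$. Their mutual distances up to reversal are therefore at least a multiple of $\delta h^s$.

The choice probabilities under $\theta^j$ and $\theta^0$ differ by at most $C\delta h^s$. They differ only where the zero of $w^T\theta_\tau$ lies in the $j$th interval. This event has probability at most $Ch$, and on it both choice probabilities are bounded away from zero and one. The Kullback–Leibler divergence between the samples is thus at most
$$Cn\delta^2h^{2s+1}=C\delta^2\log n .$$
For small $\delta$ this is below $(\log N)/10$. Fano's inequality [Tsybakov (2009, Theorem 2.5)] then bounds the error probability of any test among these models away from zero. □

**Proof of Theorem 4.2.** (i) Choose a nonzero smooth even function $k$, supported in $\{1/2<|r|<1\}$, with $\int k=0$. By Abel inversion,
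$$\mu(v):=-\frac1\pi\int_{|v|}^\infty\frac{k'(r)}{\sqrt{r^2-|v|^2}}\,dr$$
is smooth and supported in the unit disc, and its integral over a line at distance $r$ from the origin is $k(r)$. Thus $\mu\ne0$ has total integral zero. It also integrates to zero over every half-plane whose boundary is within distance $1/2$ of the origin.

The densities $1/4$ and $1/4+\delta\mu$ on the square therefore give the same choice probabilities on
$$\mathcal W_0:=\Big\{|x_2|<5,\ |x_1|<\tfrac12\sqrt{1+x_2^2}\Big\}.$$
The second density arises from a smooth triangular (Knothe–Rosenblatt) map $\Phi$, which tends to the identity in every $C^j$ norm as $\delta\to0$.

Finally, every type $v$ is indifferent somewhere in $\mathcal W_0$. If $|v_2|\ge1/4$, take $x=(0,-v_1/v_2)$. Otherwise take $x_2=\pm4$ with $v_1v_2x_2\le0$. Then $x_1=-v_1-v_2x_2$ satisfies $|x_1|\le1$.

(ii) Let $a(v)=\exp\{-(1-v_1^2)^{-1}-(1-v_2^2)^{-1}\}$ on the open square, and $a=0$ elsewhere. Its derivatives of order $j$ are bounded by $C^{j+1}(j!)^2$. With $\delta=\lambda^{-s-1}$, define
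$$\Phi^{-1}(v):=\big(v_1,\ v_2+\delta a(v)\sin(\lambda v_2)\big).$$
For large $\lambda$, the map $\Phi$ belongs to the given neighbourhood, and $B$ has density $\frac14\{1+\delta\partial_2(a\sin\lambda v_2)\}$. Testing against the 1-Lipschitz function $\lambda^{-1}\cos\lambda v_2$ shows that its Wasserstein distance from the uniform law is at least a multiple of $\delta$.

The two choice probabilities differ by
$$-\frac{\delta x_2}4\int a(-x_1-v_2x_2,v_2)\sin(\lambda v_2)\,dv_2 .$$
For bounded $x_2$, integrating by parts $j$ times bounds this by $C(Cj^2/\lambda)^j$. Take $j=\lceil2\log n\rceil$ and let $\lambda$ be a sufficiently large multiple of $(\log n)^2$. The difference is then $O(n^{-2})$, so the two sample distributions are within $O(1/n)$ in total variation. Le Cam's two-point argument gives risk of order at least $\delta\asymp(\log n)^{-2s-2}$. □
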